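# Ultra-high Dimensional Screening for General Functionals: Algebraic Degree and Minimax Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Density Weighted Variance (DWV) screens for covariates that change a conditional mean or quantile. We study the sample size needed to screen for another continuous functional $T$ of the conditional distribution. The response takes finitely many values. The $p$ covariates have at most $D$ categories each and may be arbitrarily dependent. Put $t=\log(10p)$, fix a small signal strength, and call a level of $T$ regular if it is not a local extreme value.

Suppose the level sets of $T$ are the zero sets of a continuous family of polynomials of degree at most $k$, and some regular level needs degree $k$. Then the minimax sample size has order $D^{1-1/(4k-1)}t^{1/(4k-1)}+t$, and a DWV criterion of degree $k$ attains it. If some regular level set lies in an algebraic hypersurface but is not itself a zero set, the order is $D/\log(e+D/t)+t$. If one lies in no algebraic hypersurface, the sample size is $D^{1-o(1)}$ for fixed $p$.

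For fixed $p$, the mean needs order $D^{2/3}$ observations and the variance of a response with at least three values needs $D^{6/7}$. For two binary responses with cell probabilities bounded below, the squared correlation needs $D^{14/15}$, whereas the correlation needs $D/\log D$.

**Keywords:** Model-free variable screening; Density weighted variance; Minimax sample size; Real algebraic hypersurface

## Introduction

Marginal screening reduces a very large set of covariates by examining them one at a time. Fan and Lv [1] used the correlation coefficient, Li et al. [2] the distance correlation, and Shao and Zhang [3] the martingale difference correlation. Zhou and Chen [4] turned the kernel test of Zheng [5] into the DWV criterion. They aimed to cover general functionals of the conditional distribution, and they treated means and quantiles.

Those two functionals share a special property: a mixture of distributions with a common mean or quantile has that same mean or quantile. The variance, the odds ratio and the correlation lack it. This leaves open which functionals can be screened, and at what cost.

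Some cases are known from distribution testing. With $D$ categories, two-sample testing needs order $D^{2/3}$ observations [6,7]. Diakonikolas et al. [8] found the dependence on the error probability for that problem and for independence testing. The closest work is that of Canonne et al. [9], who obtained $D^{6/7}$ for conditional independence of two binary variables. The order $D/\log D$ is familiar from the estimation of entropy and distances [10,11].

We show that these are cases of one law, governed by the geometry of the level sets of the functional. The exponents $2/3$ and $6/7$ begin the sequence $(4k-2)/(4k-1)$, where $k$ is the degree of a regular algebraic level set. A regular level set that is not algebraic forces the exponent $1$. The results allow the common value of the functional to be unknown, and the lower bounds apply to all screening rules, marginal or not. To our knowledge this classification is new.

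Several ideas are borrowed. Weighted sums of unbiased polynomial estimates over categories appear in [9]. Matching moments behind heavier categories comes from [6,9], and the duality between polynomial approximation and moment matching from [10,11]. Polynomial descriptions of level sets occur in multi-observation elicitation [12], and separating polynomials in the theory of unbiased tests [13].

Section 2 develops the criterion for algebraic functionals. Section 3 treats general functionals, and Section 4 gives examples. The proofs are in the Appendix.

## DWV Criterion for Algebraic Functionals

### Preliminaries and motivation

Let $Y$ take $R\ge2$ values. Let $\Omega$ be a compact convex set of distributions of $Y$ with nonempty interior in the simplex, for instance the whole simplex. Let $T:\Omega\to\mathbb R$ be continuous, rescaled to take values in $[0,1]$.

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$, where $X_j\in\{1,\dots,D\}$ and $D\ge2$. The only assumption on their law is that each conditional distribution $q_{jx}$ of $Y$ given $X_j=x$ belongs to $\Omega$. Put
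$$V_j=\operatorname{Var}\{T(q_{jX_j})\}.$$

Fix a compact interval $\Theta\subset T(\Omega)$. For $0<\Delta\le1$, define the active and inactive sets
$$\mathcal A=\{j:V_j\ge\Delta\},\qquad \mathcal I=\{j:T(q_{jX_j})=\theta\text{ a.s. for some }\theta\in\Theta\}.$$
The main case is $\Theta=T(\Omega)$, in which inactive means $V_j=0$. A one-point $\Theta$ describes a known reference value.

The minimax sample size $n^*=n^*(D,p,\Delta)$ is the least $n$ for which some possibly randomized rule $\hat{\mathcal A}$ satisfies, under every law,
$$\Pr(\mathcal A\subset\hat{\mathcal A}\subset\mathcal I^c)\ge0.9. \tag{1}$$
We write $t=\log(10p)$. Positive constants $c,C,\Delta_0$, and those implicit in $\asymp$, may depend on $R,\Omega,T,\Theta$. They never depend on $n,D,p$, and any other dependence is indicated.

Let $M_\theta=\{q\in\Omega:T(q)=\theta\}$. Call $\theta\in T(\Omega)$ *regular* if it is not the value of $T$ at a local maximum or minimum. All but countably many levels are regular, since each local extreme value is the maximum or minimum over a ball from a countable base.

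For regular $\theta$, let $g$ be a nonzero polynomial of least degree that vanishes on $M_\theta$, if one exists. Polynomials are regarded as functions on the affine hull of the simplex. By Lemma 1 in the Appendix, $g$ is unique up to a scalar. There are three possibilities.

- **Type I, of degree $k=\deg g$:** $M_\theta=\{q\in\Omega:g(q)=0\}$.
- **Type II:** $g$ exists but has further zeros in $\Omega$.
- **Type III:** no such $g$ exists.

For the mean, $g$ is linear, and the population DWV of a discrete covariate is $\sum_x\pi_x^2g(q_x)^2$, where $\pi_x=\Pr(X=x)$. For a polynomial of degree $k$, the natural replacement is $\sum_x\pi_x^{2k}g(q_x)^2$. It can be estimated from the categories observed at least $2k$ times.

### DWV-SIS for discrete covariates

We use the following assumptions.

(A.1) There is a continuous map $\theta\mapsto g_\theta$ from $\Theta$ to the polynomials of degree at most $k$ such that, on $\Omega$, $g_\theta(q)=0$ if and only if $T(q)=\theta$.

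(A.2) There is $\kappa>0$ such that $|g_\theta(q)|\ge\kappa|T(q)-\theta|$ for all $q\in\Omega$ and $\theta\in\Theta$.

Both hold if $T=a/b$, where $a,b$ have degree at most $k$ and $b>0$ on $\Omega$: take $g_\theta=a-\theta b$. Assumption (A.2) is needed only for uniformity in $\Delta$.

After homogenizing and rescaling, we can write
$$g_\theta(q)=\beta_\theta^\top E_q\psi(Y_1,\dots,Y_k),\qquad \|\beta_\theta\|\le1,\quad\|\psi\|\le1, \tag{2}$$
where $Y_1,\dots,Y_k$ are independent with law $q$ and $\psi$ takes values in some $\mathbb R^J$. For example, $\psi$ can be the indicator vector of the $k$-tuple.

For covariate $j$, let $N_x$ be the count of category $x$ and put $b_x=\lfloor N_x/(2k)\rfloor$. If $b_x\ge1$, cut the first $2kb_x$ responses in that category into $2b_x$ consecutive $k$-tuples. Let $u_x$ and $u_x'$ be the averages of $\psi$ over the first and the last $b_x$ tuples. The DWV criterion of degree $k$ and its sure independence screening (SIS) rule are
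$$\hat V_j=\min_{\theta\in\Theta}\sum_{x:\,b_x\ge1}b_x(\beta_\theta^\top u_x)(\beta_\theta^\top u'_x),\qquad \hat{\mathcal A}=\{j:\hat V_j>\tau\}. \tag{3}$$
Here $\tau=C_1\{\sqrt{t(n\wedge D)}+t\}$ for a large constant $C_1$. The rule does not use $\Delta$. Define
$$n_k=\frac1\Delta\left[t+D\min\left\{\Big(\frac tD\Big)^{\frac1{4k}},\ \Big(\frac{t}{D\Delta}\Big)^{\frac1{4k-1}}\right\}\right].$$

**Theorem 1.**

(a) Under (A.1), rule (3) retains each inactive covariate with probability at most $e^{-2t}$, for every $n$. If $n\ge C_\Delta n_k$, then
$$\Pr(\mathcal A\subset\hat{\mathcal A}\subset\mathcal I^c)\ge1-3pe^{-2t}.$$
Under (A.2), $C_\Delta$ does not depend on $\Delta$. These statements also hold for any larger $t$.

(b) If $\Theta$ contains a regular level of Type I and degree $k$, then $n^*\ge cn_k$ for all $\Delta\le\Delta_0$.

When both parts apply, for each fixed $\Delta\le\Delta_0$,
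$$n^*\asymp_\Delta D^{\frac{4k-2}{4k-1}}\,t^{\frac1{4k-1}}+t. \tag{4}$$
If (A.2) also holds, then $n^*\asymp n_k$ uniformly in $D$, $p$ and $\Delta\le\Delta_0$.

### DWV-SIS for continuous covariates

Now let $X$ be a single covariate in $[0,1]$, with $x\mapsto q_x\in\Omega$ only assumed measurable. Define $V$ and inactivity as before. Here degree one separates what is possible from what is not.

**Theorem 2.**

(a) Suppose (A.1) holds with $k=1$ and $n\ge10$. Group $X$ into $2^{\lfloor\log_2\sqrt n\rfloor}$ equal intervals and apply (3) with $t=\log n$. An inactive covariate is retained with probability at most $n^{-2}$. Under any fixed law with $V>0$, it is retained with probability tending to one.

(b) Suppose a regular level $\theta\in\Theta$ is not of Type I with degree one. Then the convex hull of $M_\theta$ has nonempty interior, and $T$ is not constant on it. Let $X$ be uniform and let all $q_x$ lie in this hull. For every $n$, a rule that retains inactive covariates with probability at most $\alpha$ also retains $X$ with probability at most $\alpha$.

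Part (b) follows the idea behind the hardness theorem of Shah and Peters [14]. Convex level sets play a similar role in multicalibration [15].

## Screening Criterion for General Functionals

We return to discrete covariates and drop (A.1).

**Theorem 3.**

(a) For every continuous $T$ and every $\Delta$,
$$n^*\le C_\Delta\left\{\frac D{\log(e+D/t)}+t\right\}.$$

(b) If $\Theta$ contains a regular level of Type II, then for all $\Delta\le\Delta_0$,
$$n^*\ge c\left\{\frac D{\log(e+D/t)}+t\right\}.$$

(c) If $\Theta$ contains a regular level of Type II or III, then $n^*\ge c_\eta(D^{1-\eta}t^\eta+t)$ for all $\eta\in(0,1)$ and $\Delta\le\Delta_0$. Here $\Delta_0$ does not depend on $\eta$.

The classification is exhaustive in the following two senses.

**Corollary 1.**

(a) Let $T$ be continuous and let $\Theta$ be a single regular level. For fixed $p$ and $\Delta\le\Delta_0$, the limit of $\log n^*/\log D$ as $D\to\infty$ exists. It equals $(4k-2)/(4k-1)$ for Type I of degree $k$, and $1$ otherwise.

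(b) Let $T$ also be semialgebraic. There is a finite set of levels such that, for every $\Theta$ avoiding it and every fixed $\Delta\le\Delta_0$, either (4) holds for some $k$ or $n^*\asymp_\Delta D/\log(e+D/t)+t$.

We do not determine the exact order for Type III, or the dependence on $\Delta$ for Type II.

## Examples

Take $\Theta=T(\Omega)$. For two binary responses, let $\Omega$ consist of the $2\times2$ tables with all entries at least a fixed $a_0\in(0,1/4)$. Otherwise let $\Omega$ be the whole simplex.

| Functional | Order of $n^*$ |
|---|---|
| Mean | $D^{2/3}$ |
| Variance ($R\ge3$); odds ratio | $D^{6/7}$ |
| $k$th cumulant ($R\ge k+1$) | $D^{(4k-2)/(4k-1)}$ |
| Squared correlation | $D^{14/15}$ |
| Correlation; expected shortfall on $\{0,1,2\}$ | $D/\log D$ |
| Entropy ($R\ge3$) | $D^{1-o(1)}$ |

**Table 1:** Minimax sample sizes for fixed $p$ and fixed small $\Delta$.

To check the table, note that by Lemma 1 an irreducible polynomial vanishing on a regular level set must be $g$.

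**Example 1.** If $R\ge k+1$, the moments $\mu_1,\dots,\mu_k$ are part of an affine coordinate system. The $k$th cumulant has degree $k$ and equals $\mu_k$ plus a polynomial in lower moments. Hence $T-\theta$ is irreducible, and Theorem 1 applies.

Under (A.2), the proof of Theorem 1(a) uses only the representation (2). So $n^*\asymp n_k$ also holds for the $k$th cumulant of an arbitrary response in $[0,1]$, with the lower bound obtained by restricting to $k+1$ values.

**Example 2.** For the odds ratio, $q_{11}q_{00}-\theta q_{10}q_{01}$ is an irreducible quadric. For the correlation $\varrho$, code the responses as $\pm1$, with means $u,v$ and product moment $z$. The quartic
$$(z-uv)^2-\theta^2(1-u^2)(1-v^2),\qquad 0<|\theta|<1,$$
is irreducible because $(1-u^2)(1-v^2)$ is not a square. Its zero set is $\{\varrho=\pm\theta\}$. Thus the nonzero regular levels of $\varrho^2$ have Type I and degree four, while those of $\varrho$ have Type II.

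**Example 3.** On $\{0,1,2\}$, the mean of the upper $\alpha$-tail, $0<\alpha<1$, is
$$\min\{(q_1+2q_2)/\alpha,\ 1+q_2/\alpha,\ 2\}.$$
For $1<\theta<2$, the level set lies in two lines. It contains a segment of the line $q_2=\alpha(\theta-1)$, but not the point of that line with $q_1=0$. The regular levels in this range therefore have Type II.

**Example 4.** Take an entropy level $0<\theta<\log2$ and restrict to three outcomes. Near a boundary point $(a,1-a,0)$, the level curve satisfies $|q_1-a|\asymp q_3\log(1/q_3)$. A nonzero semialgebraic function is asymptotic to a multiple of a power, so these levels are not of Type I.

## Appendix

Write $|v|$ for the $\ell_1$ norm and $\|v\|$ for the Euclidean norm. For a signed measure, $\|\cdot\|$ is total variation. Identify the affine hull of the simplex with $\mathbb R^m$, $m=R-1$. Standard facts on semialgebraic sets are taken from [16].

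### Geometry of a regular level

**Lemma 1.** Let $\theta$ be regular and $M=M_\theta$.

(a) $M\cap\operatorname{int}\Omega$ is dense in $M$.

(b) For Types I and II, $g$ divides every polynomial $f$ that vanishes on $M$. If also $f\ge0$ on $\Omega$, then $g^2$ divides $f$.

(c) For Type II, there are $q^*\in\Omega\setminus M$ and $B\ge1$ such that $|f(q^*)|\le B^{\deg f}\sup_M|f|$ for every polynomial $f$.

*Proof.* Let $U$ be the intersection of $\operatorname{int}\Omega$ with an open ball centred in $M$. By regularity and continuity, $U$ contains two balls of equal radius, with $T>\theta$ on one and $T<\theta$ on the other. Every segment joining corresponding points of these balls meets $M$. So a projection of $M\cap U$ contains an $(m-1)$-dimensional ball, and $M\cap U$ has positive $(m-1)$-dimensional Hausdorff measure. This proves (a).

By minimality, $g$ has no repeated factor. For each irreducible factor $h$, minimality also gives a point of $M$ at which $g/h\ne0$. Choosing $U$ small around that point gives $M\cap U\subset\{h=0\}$. The common zeros of two coprime polynomials have dimension at most $m-2$. Hence $h$ divides every polynomial that vanishes on $M\cap U$. This proves $g\mid f$.

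If $f\ge0$, its partial derivatives also vanish on $M\cap U$. Write $f=hf_1$ and choose $i$ with $\partial_ih\not\equiv0$. Then $h\mid f_1\partial_ih$, so $h\mid f_1$. This proves (b).

For (c), choose $q^*\in\Omega\setminus M$ and an irreducible factor $h$ with $h(q^*)=0$. The singular points of $\{h=0\}$ have dimension at most $m-2$. So the compact set $K=M\cap\{h=0\}$ has positive measure in the smooth real locus. Also, $h$ is irreducible over $\mathbb C$. Otherwise it would be a multiple of $h_1^2+h_2^2$ with $h_1,h_2$ real and coprime, and its real zeros would have measure zero. If $m=1$, this would make $h$ linear with its only zero in $M$, so $m\ge2$.

Near a smooth real point, a coordinate projection is a holomorphic chart of the complex variety $Z=\{h=0\}$ that sends real points into $\mathbb R^{m-1}$. Subsets of $\mathbb R^{m-1}$ of positive measure are not pluripolar in $\mathbb C^{m-1}$ [17]. Thus $K$ is not pluripolar in $Z$.

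Sadullaev's theorem [18] states that if $Z$ is an irreducible complex algebraic variety and $K\subset Z$ is compact and not pluripolar in $Z$, then
$$z\mapsto\sup\{|f(z)|^{1/\deg f}:\ \deg f\ge1,\ \sup\nolimits_K|f|\le1\}$$
is locally bounded on $Z$. Taking $z=q^*$ gives (c). ∎

### Proof of Theorem 1(a)

Fix $j$ and condition on the $n$ values of $X_j$. Put $v_x=E_{q_x}\psi$ and
$$\Gamma(\beta)=\sum_xb_x(\beta^\top v_x)^2,\qquad\hat\Gamma(\beta)=\sum_xb_x(\beta^\top u_x)(\beta^\top u_x').$$
The variables $\xi_x=\sqrt{b_x}\,\beta^\top(u_x-v_x)$ and their primed versions are independent, centred and sub-Gaussian with parameter $\|\beta\|$. Moreover,
$$\hat\Gamma(\beta)-\Gamma(\beta)=\sum_x\sqrt{b_x}\,\beta^\top v_x(\xi_x+\xi_x')+\sum_x\xi_x\xi_x',$$
and each sum has at most $n\wedge D$ terms. By Hoeffding's and Bernstein's inequalities [19], with probability at least $1-4e^{-s}$,
$$|\hat\Gamma(\beta)-\Gamma(\beta)|\le C\|\beta\|\sqrt{s\Gamma(\beta)}+C\|\beta\|^2\{\sqrt{s(n\wedge D)}+s\}.$$

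Take $s=2t+\log(4\cdot9^J)$. For $C_1$ large, the right side is at most $\frac14\{\Gamma(\beta)+\tau\|\beta\|^2\}$. The expression in braces is the square of a Hilbert norm. Its unit sphere has a $1/4$-net of at most $9^J$ points. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on the net. Therefore, with probability at least $1-e^{-2t}$,
$$|\hat\Gamma(\beta)-\Gamma(\beta)|\le\tfrac12\{\Gamma(\beta)+\tau\}\quad\text{for all }\|\beta\|\le1. \tag{5}$$
If $j$ is inactive, then $\Gamma(\beta_\theta)=0$ for some $\theta$, and (5) gives $\hat V_j\le\tau/2$.

Let $j$ be active. By (5), it suffices to show that $\min_\theta\Gamma(\beta_\theta)>3\tau$. By compactness there is $\kappa>0$ such that $|g_\theta(q)|\ge\kappa|T(q)-\theta|$ whenever $|T(q)-\theta|^2\ge\Delta/4$. Under (A.2), $\kappa$ does not depend on $\Delta$.

Choose $\theta_0$ with $E(T(q_X)-\theta_0)_+^2=E(T(q_X)-\theta_0)_-^2$. Both sides are at least $\Delta/2$. Set
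$$h_x^\pm=(T(q_x)-\theta_0)_\pm^2\,1\{(T(q_x)-\theta_0)^2\ge\Delta/4\}\in[0,1].$$
Then $\sum_x\pi_xh_x^\pm\ge\Delta/4$. Considering $\theta\le\theta_0$ and $\theta\ge\theta_0$ separately gives
$$\min_\theta\Gamma(\beta_\theta)\ge\kappa^2\min_\pm\sum_xb_xh_x^\pm. \tag{6}$$

Now remove the conditioning. Put $r=2k$ and $\lambda_x=n\pi_x$. We claim that for $h\in[0,1]$ and $n\ge r$,
$$Ee^{-hb_x}\le\exp\{-ch\min(\lambda_x,\lambda_x^r)\}. \tag{7}$$
If $\lambda_x\le4r$, split the sample into $r$ groups of size at least $n/(2r)$. Each contains category $x$ with probability at least $\lambda_x/(6r)$. So $\Pr(b_x\ge1)\ge(\lambda_x/6r)^r$, which gives (7). If $\lambda_x>4r$, then $b_x\ge N_x/r-1$ gives $Ee^{-hb_x}\le e^{h-h\lambda_x/(2r)}\le e^{-h\lambda_x/(4r)}$.

Multinomial counts are negatively associated [20], so $Ee^{-\sum_x h_xb_x}\le\prod_x Ee^{-h_xb_x}$. Let $z=n\Delta$. Categories with $\lambda_x<z/(8D)$ contribute at most $z/8$ to $\sum_x\lambda_xh_x^\pm\ge z/4$. By (7) and Markov's inequality, with probability at least $1-2e^{-2t}$,
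$$\min_\pm\sum_xb_xh_x^\pm\ge cz\min(1,z/D)^{2k-1}-2t. \tag{8}$$

If $n\ge Kn_k$ with $K\ge1$, then $z\ge Kt$ and $z^{4k}\ge K^{4k-1}D^{4k-2}t(n\wedge D)$. When $z\ge D$, we get $\tau\le2C_1K^{-1/2}z$. When $z<D$, we have $t\le z\le n\wedge D$, so
$$\tau\le2C_1\sqrt{t(n\wedge D)}\le2C_1K^{-1/2}z^{2k}/D^{2k-1}.$$
For $K$ large, (6) and (8) give $\min_\theta\Gamma(\beta_\theta)>3\tau$ in both cases. A union bound over $j$ completes the proof. ∎

### A reduction for the lower bounds

Fix a regular $\theta\in\Theta$ and put $M=M_\theta$. Fix $q^*\in\Omega\setminus M$ and $q^0\in M\cap\operatorname{int}\Omega$, and let $a=\min_yq^0_y>0$.

A *cell* is a vector $\nu=sq$ with $s\ge0$ and $q\in\Omega$. It is *null* if $q\in M$ or $s=0$. For a distribution $\rho$ on cells, let $P_\rho$ be the law of a vector of independent Poisson counts with random mean $\nu\sim\rho$.

**Lemma 2.**

(a) $n^*\ge ct/\Delta$ for all $\Delta\le\Delta_0$.

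(b) There are constants $\epsilon_0,c_0\in(0,1)$ with the following property. Let $\rho_0,\rho_1$ be distributions on cells with $|\nu|\le\Lambda$. Suppose $\rho_0$ is carried by null cells, $\rho_1\{\lambda q^*\}\ge w$, and
$$D\chi^2(P_{\rho_1},P_{\rho_0})\le\epsilon_0t,\quad D\max_i\!\int|\nu|\,d\rho_i\le\epsilon_0n,\quad(1\vee\Lambda)t\le\epsilon_0n,\quad wD\ge1/\epsilon_0. \tag{9}$$
Then $n^*>n$ whenever $\Delta\le c_0wD\lambda/n$.

*Proof.* Call a joint law of one covariate and $Y$ a *table*. Suppose (1) holds with $n$ observations. Let $\Pi$ be a prior on inactive tables that all have the same $Y$-marginal. Draw $p$ tables independently from $\Pi$, and make the covariates conditionally independent given $Y$. The rule returns $\emptyset$ with probability at least $0.9$. So for some $j$ it returns $\{j\}$ with probability at most $1/(10p)=e^{-t}$.

Given data from a single table, place them in position $j$, simulate the other covariates as above, and reject if the rule returns $\{j\}$. This test has $\Pi$-average size at most $e^{-t}$. It has power at least $0.9$ against every table in the model with the same $Y$-marginal and $V\ge\Delta$.

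For (a), use two categories with probabilities $\eta$ and $1-\eta$. Under the null, both conditional laws are $q^0$. Under the alternative, they are $q^*$ and $(q^0-\eta q^*)/(1-\eta)$. For small $\eta$, the alternative is in the model, $V\ge c\eta$, and the $\chi^2$ divergence per observation is at most $C\eta$. Take $\eta=\Delta/c$. Cauchy–Schwarz gives $0.9^2\le e^{-t+Cn\eta}$, which proves (a).

For (b), we must give the random tables a common $Y$-marginal without revealing which prior was used.

*Step 1: a common marginal.* By Lemma 1(a), the linear span of $M$ has a basis $q^1,\dots,q^r$ in $M\cap\operatorname{int}\Omega$. Choose linear maps $A_1,\dots,A_r$ on $\mathbb R^R$ that sum to the identity, such that $A_iv$ is a multiple of $q^i$ whenever $v\in\operatorname{span}M$. Define the *balancing cells*
$$\nu^0(v)=nq^0,\qquad\nu^i(v)=nq^i-A_iv\quad(1\le i\le r).$$
For a small constant $\epsilon$ and $|v|\le2\epsilon n$, these are cells and all their coordinates are at least $cn$. They are null if $v\in\operatorname{span}M$. We will choose $\epsilon$ first and then $\epsilon_0$ much smaller.

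Draw $D-R-1\ge D/2$ cells independently from $\rho_i$, and let $S$ be their sum. If $|S|\le\epsilon n$, append the balancing cells for $v=S$. The sum of all cells is then the fixed vector $n(q^0+\dots+q^r)$. Dividing by $(r+1)n$ gives a table with a fixed $Y$-marginal. Under $\rho_0$ this table is inactive. Let $\Pi$ be its law given $|S|\le\epsilon n$.

Under $\rho_1$, with probability at least $0.99$, at least $wD/4$ cells equal $\lambda q^*$. Comparing these with the cell $nq^0$ gives
$$V\ge\frac{wD\lambda}{4(R+1)^2n}\{T(q^*)-\theta\}^2\ge\Delta$$
for a suitable $c_0$.

*Step 2: Poisson counts.* Observe independent Poisson counts whose means are the entries of the cells. Let $N$ denote the counts in the randomly drawn cells. The total count has mean at least $2n$, so it is at least $n$ with probability at least $0.99$. In that case, apply the test to $n$ observations chosen at random. Otherwise accept.

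Let $\phi_v(N)$ be the rejection probability given $N$ when the balancing counts have means $\nu^i(v)$. The likelihood ratio of Poisson vectors with means $\mu$ and $\mu'$ has second moment $\exp\sum_y(\mu_y-\mu'_y)^2/\mu'_y$. Hence, for $|v|,|v'|\le2\epsilon n$,
$$\phi_v(N)^2\le\phi_{v'}(N)\exp(C\|v-v'\|^2/n). \tag{10}$$

*Step 3: replacing $S$ by an observable.* Let $\hat S$ be the sum of the count vectors in $N$. Given the cells, it is Poisson with mean $S$. Let $G$ be the event that
$$|S|\le\epsilon n,\qquad|\hat S|\le2\epsilon n,\qquad C\|\hat S-S\|^2/n\le t/20,$$
with $C$ as in (10).

By (9) and Chernoff's bound, $\Pr(|S|>\epsilon n)\le2^{-\epsilon n/\Lambda}\le2^{-t\epsilon/\epsilon_0}$. Given $|S|\le\epsilon n$, Bernstein's inequality gives $\|\hat S-S\|^2\le C'(\epsilon nt+t^2)$ except with probability $e^{-4t}$. So for suitable $\epsilon$ and $\epsilon_0\le1/20$, we have $\Pr(G^c)\le e^{-3t}\le0.001$ under both priors.

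Put $\tilde\phi(N)=\phi_{\hat S}(N)1\{|\hat S|\le2\epsilon n\}$, which is a function of $N$ alone. Write $E_i$ for expectation when the cells are drawn from $\rho_i$. The size bound and (10) give
$$E_0\tilde\phi^2\le e^{t/20}e^{-t}+e^{-3t}\le1.01e^{-0.95t}.$$
Cauchy–Schwarz and the first condition in (9) give $E_1\tilde\phi\le1.01e^{-0.45t}$. Applying (10) again,
$$E_1[\phi_S1_G]\le(e^{t/20}E_1\tilde\phi)^{1/2}\le1.01e^{-t/5}<0.64.$$
But the power bound gives $E_1[\phi_S1_G]\ge0.9\cdot0.99\cdot0.989-0.001>0.8$. This is a contradiction. ∎

### Proof of Theorem 1(b)

Choose a finitely supported distribution $\mu_0$ on $M$ such that every polynomial of degree less than $2k$ vanishing on its support vanishes on $M$. This is possible because these polynomials form a finite-dimensional space. Let $\mathbf m(q)$ list the nonconstant monomials of degree less than $2k$ on $\mathbb R^m$.

The point $\int\mathbf m\,d\mu_0$ is interior to the convex hull of $\mathbf m(\Omega)$. Otherwise a supporting hyperplane would give a nonzero polynomial $f\ge0$ on $\Omega$, of degree less than $2k$, with $\int f\,d\mu_0=0$. Such an $f$ vanishes on $M$, so $g^2\mid f$ by Lemma 1(b), which is impossible.

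Consequently there is a distribution $\mu_1$ on $\Omega$, with an atom of some mass $2w>0$ at $q^*$, that has the same moments as $\mu_0$ up to degree $2k-1$.

For $\omega\le1/2$ and $\lambda\le1$, let $\rho_i$ produce the cell $q^0$ with probability $\omega$, and otherwise $\lambda q$ with $q\sim\mu_i$. Consider a count vector $N$ with $|N|=l$, and write $N!=\prod_yN_y!$. Its probabilities under $P_{\rho_0}$ and $P_{\rho_1}$ agree if $l<2k$, and always differ by at most $\lambda^l/N!$. Also $P_{\rho_0}(N)\ge\omega e^{-1}a^l/N!$. Thus
$$\chi^2(P_{\rho_1},P_{\rho_0})\le\frac e\omega\sum_{l\ge2k}\frac{(R\lambda^2/a)^l}{l!}\le\frac{C\lambda^{4k}}\omega. \tag{11}$$

Write $n_k=(t+H)/\Delta$. By Lemma 2(a), we may assume $H\ge Kt$ for an arbitrarily large constant $K$. This implies $D\ge Kt$. For a small constant $c_1$, take
$$n=\lfloor c_1H/\Delta\rfloor,\qquad\omega=\frac{\epsilon_0(n\wedge D)}{2D},\qquad\lambda=\frac{n\Delta}{c_0wD},\qquad\Lambda=1.$$
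The definition of $H$ gives $\lambda\le1$ and $(n\Delta)^{4k}\le c_1^{4k-1}D^{4k-2}t(n\wedge D)$. So (11) yields the first condition in (9) when $c_1$ is small. The second holds if $\Delta\le c_0w\epsilon_0/2$. The last two hold when $K$ is large. Lemma 2(b) gives $n^*>n$. ∎

### Proof of Theorem 2

(a) The sets $M_\theta$, $\theta\in\Theta$, are convex, so grouping preserves inactivity. By martingale convergence and continuity of $T$, the value of $V$ for the grouped covariate tends to the original value. Since $D\le\sqrt n$, Theorem 1(a) applies with $\Delta=V/2$ for large $n$.

(b) Suppose $M_\theta$ lies in a hyperplane. Then $T-\theta$ has constant sign on each side, and by regularity the signs are opposite. By continuity, $M_\theta$ is the whole hyperplane section, which is excluded. So its convex hull has interior points. A regular level set has none, so $T$ is not constant on the hull.

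Divide $[0,1]$ into $D$ equal dyadic intervals, and let $\bar q_x$ be the average of the conditional laws over the interval containing $x$. Independently for each interval, draw a point of $M_\theta$ whose mean is that average, and use it as the conditional law there. The covariate is then inactive.

When the observations fall in distinct intervals, the prior mixture agrees with sampling from $\bar q$. Its total variation distance from the given sampling law is therefore at most $n^2/D+nE|q_X-\bar q_X|$. This tends to zero as $D\to\infty$. ∎

### Proof of Theorem 3(a)

It suffices to estimate $\sum_x\pi_x\varphi(q_x)$ within $\delta=\Delta/8$, for $\varphi=T$ and $\varphi=T^2$, for all covariates. After clipping the estimates to $[0,1]$, this determines each $V_j$ within $3\delta$, and we threshold at $\Delta/2$. Constants in this proof may depend on $\Delta$.

Choose a polynomial $f$ with $|f-\varphi|\le\delta/2$ on $\Omega$. Write $f(q)=E_qF(Y_1,\dots,Y_d)$ with $F$ bounded and $d\ge1$. Use a Poisson number of observations with mean $n'=n/2$. That number exceeds $n$ with probability at most $e^{-cn}$. The counts $N_x$ are now independent Poisson variables with means $\lambda_x=n'\pi_x$. Let $U_x$ be the average of $F$ over $\lfloor N_x/d\rfloor$ disjoint tuples from category $x$, with $U_x=0$ if there are none.

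For $L>0$ and $\operatorname{sinc}z=(\sin z)/z$, define
$$W(\lambda)=\lambda\{1-e^{-\lambda/d}\operatorname{sinc}\sqrt{L\lambda}\}^d.$$
Then $|W(\lambda)-\lambda|\le2^d\sqrt{\lambda/L}$.

We construct an unbiased estimator $\hat W(N)$ of $W(\lambda)$. For $1\le i\le d$, the function $\operatorname{sinc}^i$ is the characteristic function of a variable bounded by $d$. So the coefficient of $\lambda^l$ in $\operatorname{sinc}^i\sqrt{L\lambda}$ is at most $(d^2L)^l/(2l)!$ in absolute value. The function $\lambda^{l+1}e^{-i\lambda/d}$ has the nonnegative unbiased estimator
$$(l+1)!\binom N{l+1}(1-i/d)^{N-l-1}\le(l+1)!\,d^{l+1},$$
read as zero for $N\le l$. The inequality holds because binomial probabilities are at most one.

Expanding $W$ and using $l!(l+1)!\le(2l)!$, we obtain an unbiased $\hat W$ with
$$|\hat W(N)-N|\le A:=2^dd\,e^{d^3L}.$$
Since $W(\lambda)=O(\lambda^{d+1})$ at zero, $\hat W(N)=0$ for $N\le d$.

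Our estimator is $\sum_x\hat W(N_x)U_x/n'$. Its mean is $\sum_xW(\lambda_x)f(q_x)/n'$. By Cauchy–Schwarz, its bias is at most $\delta/2+C\sqrt{D/(nL)}$.

For the deviation, write
$$\hat W(N_x)U_x=N_xf(q_x)+N_x\{U_x-f(q_x)\}1\{N_x\ge d\}+\zeta_x,$$
where $|\zeta_x|\le CA\,1\{N_x\ge1\}$. The first terms sum to a compound Poisson variable with bounded jumps. Given the counts, the second terms have a centred sub-Gaussian sum with variance proxy $C\sum_xN_x$. The $\zeta_x$ are independent, with total variance at most $CA^2n$.

For $n\ge Ct$, Bernstein's and Hoeffding's inequalities therefore bound the total error by
$$\delta/2+C\sqrt{D/(nL)}+Ce^{d^3L}\sqrt{t/n},$$
except with probability $e^{-3t}$.

Take $L=\log(n/t)/(4d^3)$, so that the last term is $C(t/n)^{1/4}$. If $n\ge K\{t+D/\log(e+D/t)\}$ with $K$ large, then $\log(n/t)\ge\frac12\log(e+D/t)$, and the error is at most $\delta$. A union bound over the $2p$ estimates finishes the proof. ∎

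### Proof of Theorem 3(b) and (c)

For Type II, take $q^*$ from Lemma 1(c). For Type III, take any $q^*\in\Omega\setminus M$. In both cases, every polynomial that vanishes on $M$ vanishes at $q^*$. Hence
$$B_l=\sup\{|f(q^*)|:\ \deg f\le l,\ \sup\nolimits_M|f|\le1\}$$
lies in $[1,\infty)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma_l$ on $M$ with $\|\sigma_l\|=B_l$ and $\int f\,d\sigma_l=f(q^*)$ whenever $\deg f\le l$.

Fix an integer $L\ge2$ and put $Q_L=\max_{2\le l\le L}B_l^{1/(l-1)}$. The constants below do not depend on $L$.

Let $\Lambda>0$ and $I=[\Lambda/L^2,\Lambda]$. A polynomial of degree less than $L$ that is bounded by one on $I$ is bounded by an absolute constant $C_0\ge1$ on the complex disc $|z|\le\Lambda/L^2$. Indeed, after mapping $I$ to $[-1,1]$, the disc lies within $6/L^2$ of $-1$. There Bernstein's bound $\max_\pm|z\pm\sqrt{z^2-1}|^L$ is at most $(1+C/L)^L$.

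Cauchy's coefficient estimate and Hahn–Banach now give signed measures $\gamma_l$ on $I$ such that
$$\int s^{i-1}\,d\gamma_l(s)=1\{i=l\}\quad(1\le i,l\le L),\qquad\|\gamma_l\|\le C_0(L^2/\Lambda)^{l-1}.$$

Put $K_0=2C_0B_1$ and $\lambda=\Lambda/(K_0L^2Q_L)$. Let $\mu$ be the image of
$$\sum_{l=1}^L\lambda^l\,s^{-1}\gamma_l(ds)\,\sigma_l(dq)$$
under $(s,q)\mapsto sq$. It is a signed measure on null cells. Its moments of degrees $1,\dots,L$ equal those of the point mass at $\lambda q^*$. Furthermore,
$$\int|\nu|\,d|\mu|\le C_0\lambda\Big(B_1+\sum_{l\ge2}K_0^{1-l}\Big)\le K_0\lambda,\qquad\|\mu\|\le\frac{L^2}\Lambda K_0\lambda\le1.$$

Let $\omega=\lambda/\Lambda\le1/8$ and $\bar\nu=\Lambda q^0$. Complete the measures
$$\tfrac14\mu^++\omega\delta_{\bar\nu},\qquad\tfrac14(\mu^-+\delta_{\lambda q^*})+\omega\delta_{\bar\nu}$$
to probability distributions $\rho_0$ and $\rho_1$ by adding mass at zero. Their moments agree up to degree $L$, and $\int|\nu|\,d\rho_i\le C_2\lambda$ for a constant $C_2$.

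Set $\zeta=\rho_1-\rho_0$ and
$$H(\nu,\nu')=\sum_y(\nu_y-\bar\nu_y)(\nu_y'-\bar\nu_y)/\bar\nu_y,$$
so that $|H|\le R\Lambda/a$ on the supports. Since $P_{\rho_0}\ge\omega P_{\delta_{\bar\nu}}$, summing the Poisson probabilities gives
$$\chi^2(P_{\rho_1},P_{\rho_0})\le\frac1\omega\iint e^{H}\,d\zeta\,d\zeta\le\frac4\omega\sum_{i>L}\frac{(R\Lambda/a)^i}{i!}.$$
The terms with $i\le L$ vanish because the moments agree.

Assume $t\le D$, and choose $\Lambda$ so that
$$\frac{eR\Lambda}{aL}=\frac{c_1}{Q_L}\Big(\frac tD\Big)^{1/L},\qquad c_1\le\tfrac12.$$
The divergence is then at most $8K_0L^2c_1^{L+1}t/D$. For a small constant $c_1$, this is at most $\epsilon_0t/D$ for every $L$. We also have $\Lambda\le L$ and
$$\lambda=\frac{c}{LQ_L^2}\Big(\frac tD\Big)^{1/L}.$$

Take $n=\lceil C_2D\lambda/\epsilon_0\rceil$ and $w=1/4$. If $D/t\ge CL^4Q_L^4$, all conditions in (9) hold. The quantity $c_0wD\lambda/n$ is then bounded below by a constant $\Delta_0$ that does not depend on $L$. Lemma 2(b) yields
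$$n^*\ge\frac{cD}{LQ_L^2}\Big(\frac tD\Big)^{1/L}\qquad\text{if }\Delta\le\Delta_0\text{ and }D/t\ge CL^4Q_L^4. \tag{12}$$

For (c), fix $L\ge\max(2,1/\eta)$. For (b), Lemma 1(c) gives $Q_L\le B^2$, and we take $L=\lceil\log(D/t)\rceil$. In each case (12) applies once $D/t$ exceeds a constant, which in (c) depends on $\eta$. Lemma 2(a) covers the remaining range and supplies the additive term $t$. ∎

### Proof of Corollary 1

For a single level of Type I, (A.1) holds with $g_\theta=g$. So (a) follows from Theorems 1 and 3.

For (b), the nonregular levels form a countable semialgebraic set, which is therefore finite. The graph of $T$ lies in the zero set of a nonzero polynomial $G(q,\theta)$, and $G(\cdot,\theta)\not\equiv0$ for all but finitely many $\theta$. Every remaining level has Type I or II, with $\deg g\le\deg G$.

For each $k\le\deg G$, consider the levels for which $M_\theta$ is the zero set in $\Omega$ of a polynomial of degree at most $k$. By the Tarski–Seidenberg theorem, they form a finite union of points and intervals. On this set the polynomial can be chosen semialgebraically in $\theta$, and hence continuously outside a finite set. By Lemma 1(b), the least such $k$ for a regular level is its Type I degree.

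Remove all the exceptional points and interval endpoints. On each remaining interval, either all levels have Type II, or all have Type I with a common degree $k$ and (A.1) holds. Apply Theorem 3 or Theorem 1, respectively. ∎
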